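# Unbiased gradient estimators beyond the one-half breakdown point, and the shortest mini-batch gradient, in heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gradient estimators built from $M$ independent stochastic gradients whose noise is symmetric and has a finite $p$-th moment. The medoid and the median are unbiased, but guarantee only about $Mp/2$ finite moments. The shortest of the $M$ gradients has $Mp$ finite moments, but is biased. We ask whether unbiasedness must cost half of the moments, and show that it costs exactly one sample. There is an estimator, unbiased under symmetric noise, whose norm is at most a constant times that of the second shortest gradient. It has $(M-1)p$ finite moments, and no unbiased estimator guarantees more. Its constant is dimension-free and, necessarily, exponential in $M$. We then consider Gaussian mixture noise, which includes symmetric stable and Student noise. There, the expected shortest gradient equals the true gradient times a positive definite matrix, and we find the sharp lower bound on its eigenvalues. Averaging the shorter half of the gradients then gives the rate $\mathcal O(T^{-1}+(MT)^{-1/2})$ for nonconvex objectives, under a first moment condition alone.

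## 1 Introduction

The standard analysis of stochastic gradient descent (SGD) needs a gradient estimate that is unbiased and has finite variance [18]. Heavy-tailed noise violates the second requirement, and clipping restores it at the expense of the first. Under symmetric noise, both can be kept. Vukovic and Jakovetic [1] split a batch into $M$ chunks and step along the medoid of the chunk gradients. If the noise has a finite $p$-th moment, their tail bound gives the medoid all moments of order below $Mp/2$.

They arrive at the medoid after rejecting a simpler rule, which takes the shortest chunk gradient [1, Section 2 and Remark 1]. The shortest gradient is large only when all $M$ gradients are, so it has $Mp$ finite moments. It is rejected because it is biased, and the lesson drawn is that the selection should not be influenced by the true gradient. That choice gives up half of the moments. This paper asks whether the sacrifice is needed: *how close can an unbiased estimator come to the shortest gradient, and how harmful is the bias of the shortest gradient itself?*

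**Technical novelty and contributions.** We prove the following.

1. There is an unbiased estimator bounded by $14^{M-1}$ times the second smallest gradient norm (Theorem 1). It has $(M-1)p$ finite moments, and it stays bounded when any $M-2$ of its inputs are replaced arbitrarily.
2. The exponent $(M-1)p$ is optimal. To exceed $\lceil M/2\rceil p$, an unbiased estimator must give up translation equivariance and leave the convex hull of its inputs. To exceed it by a fixed proportion, it must have an exponentially large constant (Theorem 2).
3. Under Gaussian mixture noise, the average of the $k$ shortest gradients has expectation $\mathbf H\nabla F$, with $c_{M,k}\mathbf I\preceq\mathbf H\preceq\mathbf I$. The constant $c_{M,k}$ is explicit, sharp, and independent of the dimension and the noise law (Theorem 3). For the shorter of two gradients it is $1-2/\pi$.
4. SGD converges with either estimator (Theorem 4).

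The first result comes from a recursion that subtracts zero-mean corrections. Each round uses one more chunk and adds $p$ moments, whereas a median needs two more chunks for the same gain. The third comes from a coupling that expresses $\mathbf H$ through a selection among $M$ chi-square variables.

**Literature review.** Medians serve as unbiased, finite-variance gradient estimators under symmetric noise in [2, 3, 4], and averages of medians appear in [5]. Like the medoid, these estimators are translation equivariant. For equivariant estimators, the link between tail exponent and breakdown point, and the bound of one half on the latter, are classical [6, 7, 8]. A constant estimator shows that the bound fails without equivariance. To our knowledge, it was not known that it also fails under exact unbiasedness for all symmetric laws. Our corrections rest on the familiar fact that an odd function of sample differences has mean zero; Kamath et al. [9] use it to clip without bias. We also use the anchored decomposition of a multivariate function [16].

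Discarding the longest gradients is known in Byzantine optimization as comparative gradient elimination. There it gives convergence to a neighborhood of the solution, under finite variance and in the presence of adversaries [10]. Selection by loss value is studied in [11, 12]. Clipping gives a descent direction under symmetric noise [19], as do the nonlinearities in [13, 14]. Those results require the output length to be nondecreasing in the input length, which excludes discarding. Lemma 4 starts from a noncentral chi-square identity familiar from shrinkage estimation [15]; the uniform spectral bound that we deduce appears to be new. Table 1 summarizes the comparison.

| Estimator | Noise | Expectation | Finite moments guaranteed |
|---|---|---|---|
| Medoid [1] | symmetric | $\nabla F$ | below $Mp/2$ |
| Any unbiased equivariant estimator | symmetric | $\nabla F$ | at most $\lceil M/2\rceil p$ |
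| $\mathbf U$ (Theorem 1) | symmetric | $\nabla F$ | $(M-1)p$, optimal |
| Shortest gradient (Theorem 3) | Gaussian mixture | $\mathbf H\nabla F$ | $Mp$, optimal |

*Table 1: Estimators built from $M$ chunks.*

**Paper organization.** Section 2 gives the assumptions and the algorithm, and Section 3 proves four lemmas. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

**Notation.** Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, and $\mathbf e_1$ is the first basis vector. We write $\preceq$ for the semidefinite order and $a_+=\max\{a,0\}$. The norms of $\mathbf g_1,\dots,\mathbf g_M$, in increasing order, are $\|\mathbf g\|_{(1)}\le\dots\le\|\mathbf g\|_{(M)}$.

## 2 Problem model and proposed algorithm

The goal is to minimize $F:\mathbb R^d\to\mathbb R$. At a point $\mathbf x$ we observe $M\ge2$ chunk gradients
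$$\mathbf g_j=\boldsymbol\mu+\boldsymbol\nu_j,\qquad \boldsymbol\mu=\nabla F(\mathbf x),\qquad j=1,\dots,M.$$
A chunk may consist of a single sample. We write $\mathbf g$ and $\boldsymbol\nu$ for generic copies.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $\Delta=F(\mathbf x^0)-\inf F<\infty$.

**Assumption 2.** For every $\mathbf x$, the noises $\boldsymbol\nu_j$ are i.i.d. and absolutely continuous, $\boldsymbol\nu$ has the same law as $-\boldsymbol\nu$, and $\mathbb E\|\boldsymbol\nu\|^p\le\sigma^p$.

This is the noise model of [1], except that we allow any $p>0$. We put $m_p=(\mathbb E\|\mathbf g\|^p)^{1/p}$, so that $m_p\le2^{1/p}(\|\boldsymbol\mu\|+\sigma)$. The next assumption is used only for the shortest gradients.

**Assumption 3.** We have $p\ge1$. For every $\mathbf x$, the noise is conditionally $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, given a random positive definite matrix $\boldsymbol\Sigma$ whose law may depend on $\mathbf x$.

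Assumption 3 is preserved by averaging within a chunk. Subject to the moment condition, it covers Student and Laplace noise, and all nondegenerate symmetric stable laws, through their series representation [17]. It also covers the synthetic noise used in [1] (Example 2).

An *estimator* $\mathbf G$ is a measurable function of $\mathbf g_1,\dots,\mathbf g_M$ and, possibly, of independent internal randomness. We call it *unbiased* if it is integrable and $\mathbb E\mathbf G=\boldsymbol\mu$, for every $\boldsymbol\mu$ and every bounded, absolutely continuous, symmetric noise. Restricting to bounded noise only strengthens our lower bounds. We call $\mathbf G$ *equivariant* if adding a vector to all inputs adds the same vector to the output.

We study two estimators. The first, $\mathbf U$, is constructed in Theorem 1. The second, $\mathbf S_k$, is the average of the $k$ shortest chunk gradients. Neither uses $p$ or $\sigma$.

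> **Algorithm 1.** Given $\mathbf x^0$ and a step size $\alpha$, repeat for $t=0,\dots,T-1$:
> 1. Draw $M$ fresh chunk gradients at $\mathbf x^t$.
> 2. Compute $\mathbf G^t=\mathbf U$ or $\mathbf G^t=\mathbf S_k$ from them.
> 3. Set $\mathbf x^{t+1}=\mathbf x^t-\alpha\mathbf G^t$.

## 3 Intermediate results

In this section $\mathbf x$ is fixed. The first two lemmas are used to construct $\mathbf U$.

**Lemma 1.** *Let $\mathbf h:\mathbb R^d\to\mathbb R^d$ be odd and $K$-Lipschitz. Define*
$$\Gamma(\mathbf a,\mathbf b)=\Big(1-\frac{\|\mathbf b\|}{\|\mathbf a\|}\Big)_+\mathbf h(\mathbf a),\qquad \Gamma(\mathbf 0,\mathbf b)=\mathbf 0.$$
*Then $\Gamma$ is $K$-Lipschitz in each argument.*

*Proof.* Since $\|\mathbf h(\mathbf a)\|\le K\|\mathbf a\|$, the claim holds for $\mathbf b$. Now let $\|\mathbf a\|\ge\|\mathbf a'\|$. If $\|\mathbf a'\|\le\|\mathbf b\|$, then $\Gamma(\mathbf a',\mathbf b)=\mathbf 0$ and
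$$\|\Gamma(\mathbf a,\mathbf b)\|\le K(\|\mathbf a\|-\|\mathbf b\|)_+\le K\|\mathbf a-\mathbf a'\|.$$
Otherwise, let $\theta\ge\theta'>0$ be the scalar factors at $\mathbf a$ and $\mathbf a'$. They satisfy $(\theta-\theta')\|\mathbf a\|=(1-\theta')(\|\mathbf a\|-\|\mathbf a'\|)$. Hence
$$\|\Gamma(\mathbf a,\mathbf b)-\Gamma(\mathbf a',\mathbf b)\|\le\theta'K\|\mathbf a-\mathbf a'\|+(\theta-\theta')K\|\mathbf a\|\le K\|\mathbf a-\mathbf a'\|.\qquad\square$$

Let $\mathcal K_n(K)$ be the set of measurable maps $\mathbf f:(\mathbb R^d)^n\to\mathbb R^d$ that are odd and $K$-Lipschitz in their first argument and satisfy
$$\|\mathbf f(\mathbf y_1,\dots,\mathbf y_n)\|\le K\min_i\|\mathbf y_i\|.$$
Note that $\mathcal K_n(K)+\mathcal K_n(K')\subseteq\mathcal K_n(K+K')$. We write $\mathbb E\mathbf f$ for the expectation at i.i.d. copies of $\mathbf g$. The next lemma trades such a map for maps that are bounded by a minimum over more arguments.

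**Lemma 2.** *For every $\mathbf f\in\mathcal K_n(K)$ there are $\mathbf f'\in\mathcal K_{n+1}(12K)$ and $\mathbf f''\in\mathcal K_{n+2}(24K)$ such that*
$$\mathbb E\mathbf f=\mathbb E\mathbf f'+\mathbb E\mathbf f''$$
*for every $\boldsymbol\mu$ and every bounded symmetric noise.*

*Proof.* Freeze the last $n-1$ arguments of $\mathbf f$, and let $\rho$ be their smallest norm ($\rho=\infty$ if $n=1$). Let $\mathbf h$ be the resulting function of the first argument, so that $\|\mathbf h\|\le K\rho$. With $\Gamma$ from Lemma 1, set
$$\Phi(\mathbf a,\mathbf b,\mathbf c)=\mathbf h(\mathbf a)-\Gamma(\mathbf a-\mathbf b,\ \mathbf c-\mathbf b).$$
The pair $(\mathbf g_1-\mathbf g_2,\mathbf g_3-\mathbf g_2)$ does not involve $\boldsymbol\mu$ and has the same law as its negative. Since $\Gamma$ is odd, $\mathbb E\Phi=\mathbb E\mathbf h$.

The map $\Phi$ changes sign when all its arguments do. It is $2K$-Lipschitz in each argument and bounded by $2K\rho$. It also vanishes whenever two arguments vanish, because
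$$\Gamma(\mathbf a,\mathbf 0)=\mathbf h(\mathbf a),\qquad\Gamma(-\mathbf b,-\mathbf b)=\mathbf 0,\qquad\Gamma(\mathbf 0,\mathbf c)=\mathbf 0.$$
Define
$$\begin{aligned}\Phi_2(\mathbf a,\mathbf b)&=\Phi(\mathbf a,\mathbf b,\mathbf 0)+\Phi(\mathbf a,\mathbf 0,\mathbf b)+\Phi(\mathbf 0,\mathbf a,\mathbf b),\\ \Phi_3(\mathbf a,\mathbf b,\mathbf c)&=\Phi(\mathbf a,\mathbf b,\mathbf c)-\Phi(\mathbf a,\mathbf b,\mathbf 0)-\Phi(\mathbf a,\mathbf 0,\mathbf c)-\Phi(\mathbf 0,\mathbf b,\mathbf c).\end{aligned}$$
Since the samples are i.i.d., $\mathbb E\Phi=\mathbb E\Phi_2+\mathbb E\Phi_3$. Both maps vanish whenever *one* argument vanishes, and both are $6K$-Lipschitz in each argument. Together with $\|\Phi\|\le2K\rho$, this gives
$$\|\Phi_2\|\le6K\min\{\|\mathbf a\|,\|\mathbf b\|,\rho\},\qquad\|\Phi_3\|\le8K\min\{\|\mathbf a\|,\|\mathbf b\|,\|\mathbf c\|,\rho\}.$$

It remains to obtain oddness in a single argument. For $r\in\{2,3\}$, let $\tau_i$ change the signs of the first $i$ arguments, and put
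$$\Phi_{r,i}=\tfrac12(\Phi_r\circ\tau_{i-1}-\Phi_r\circ\tau_i),\qquad i=1,\dots,r.$$
These maps sum to $\frac12(\Phi_r-\Phi_r\circ\tau_r)=\Phi_r$. Each $\Phi_{r,i}$ is odd in its $i$-th argument and obeys the same norm and Lipschitz bounds as $\Phi_r$. Move that argument to the first position, which leaves the expectation unchanged, and sum over $i$. Restoring the frozen arguments gives $\mathbf f'$ for $r=2$ and $\mathbf f''$ for $r=3$. Integrating over the frozen arguments proves the identity. $\square$

For the lower bounds, let $Q_u$ be the uniform law on the unit ball centered at $u\mathbf e_1$. Let $\mathbf G$ be unbiased. Define $t_k(u)$ as the expectation of $\langle\mathbf e_1,\mathbf G\rangle$ when $k$ uniformly chosen chunks follow $Q_u$ and the others follow $Q_0$. It is finite, because $\mathbf G$ is integrable under $\frac12(Q_0+Q_u)$.

**Lemma 3.** *We have $t_0(u)=0$, $t_M(u)=u$, and*
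$$\sum_{k=0}^M2^{-M}\binom Mk t_k(u)=\frac u2.\tag{1}$$
*If the law of $\mathbf g$ is at least $\frac12Q_0+w(Q_u+Q_{-u})$ as a measure, then for all $k$ and all $q\ge1$,*
$$\mathbb E\|\mathbf G\|^q\ge2^{-M}w^k\,|t_k(\pm u)|^q.\tag{2}$$

*Proof.* The three identities express unbiasedness under $Q_0$, $Q_u$ and $\frac12(Q_0+Q_u)$. The last of these laws is symmetric about $u\mathbf e_1/2$. For (2), the joint law of the chunks is at least $2^{-M}w^k$ times the law that defines $t_k(\pm u)$. Jensen's inequality completes the proof. $\square$

We close with a representation of radially weighted expectations.

**Lemma 4.** *Let Assumptions 2 and 3 hold, and let $(\lambda_i,\mathbf u_i)$ be a measurable choice of orthonormal eigenpairs of $\boldsymbol\Sigma$. There are a variable $W\ge0$ and i.i.d. standard normal $Z_1,\dots,Z_d$, independent of $(\boldsymbol\Sigma,W)$, such that $Y=\sum_i\lambda_iZ_i^2+W$ has the law of $\|\mathbf g\|^2$. For every bounded measurable $\varphi$,*
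$$\mathbb E\big[\varphi(\|\mathbf g\|^2)\,\mathbf g\big]=\mathbf H_\varphi\boldsymbol\mu,\qquad\mathbf H_\varphi=\mathbb E\Big[\varphi(Y)\sum_iZ_i^2\,\mathbf u_i\mathbf u_i^\top\Big].\tag{3}$$
*If $\varphi$ is also nonnegative and nonincreasing, then $\mathbf 0\preceq\mathbf H_\varphi\preceq\mathbb E[\varphi(Y)]\,\mathbf I$.*

*Proof.* Condition on $\boldsymbol\Sigma$. The coordinates $X_i=\langle\mathbf u_i,\mathbf g\rangle$ are independent $\mathcal N(a_i,\lambda_i)$ variables, where $a_i=\langle\mathbf u_i,\boldsymbol\mu\rangle$. Completing the square gives, for $s\ge0$,
$$\mathbb Ee^{-sX_i^2}=\frac{\psi_i(s)}{(1+2\lambda_is)^{1/2}},\qquad\mathbb E\big[X_ie^{-sX_i^2}\big]=\frac{a_i\,\psi_i(s)}{(1+2\lambda_is)^{3/2}},$$
where $\psi_i(s)=\exp\big(-a_i^2s/(1+2\lambda_is)\big)$.

The function $\psi_i$ is the Laplace transform of a compound Poisson variable $W_i$, with rate $a_i^2/(2\lambda_i)$ and exponential jumps of mean $2\lambda_i$. Take the $W_i$ independent and put $W=\sum_iW_i$. We also have
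$$\mathbb Ee^{-s\lambda_iZ_i^2}=(1+2\lambda_is)^{-1/2},\qquad \mathbb E\big[Z_i^2e^{-s\lambda_iZ_i^2}\big]=(1+2\lambda_is)^{-3/2}.$$
Multiplying over the coordinates yields
$$\mathbb Ee^{-s\|\mathbf g\|^2}=\mathbb Ee^{-sY},\qquad\mathbb E\big[X_ie^{-s\|\mathbf g\|^2}\big]=a_i\,\mathbb E\big[Z_i^2e^{-sY}\big],\qquad\mathbb E\big[Z_i^2e^{-sY}\big]=\mathbb Ee^{-s(Y+\lambda_i\chi)},$$
where $\chi$ is an independent chi-square variable with two degrees of freedom.

Laplace transforms determine finite signed measures on $[0,\infty)$. All three identities therefore hold with $\varphi$ in place of the exponential. The second gives (3). For nonincreasing $\varphi$, the third gives $\mathbb E[Z_i^2\varphi(Y)]\le\mathbb E\varphi(Y)$. Averaging over $\boldsymbol\Sigma$ finishes the proof. $\square$

## 4 Main results

Subsection 4.1 treats unbiased estimators, and Subsection 4.2 treats the shortest gradients. Subsection 4.3 applies both to Algorithm 1.

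### 4.1 The moments of unbiased estimators

**Theorem 1.** *For every $M\ge2$ there is a deterministic, permutation invariant estimator $\mathbf U$ such that, for all inputs,*
$$\|\mathbf U\|\le14^{M-1}\,\|\mathbf g\|_{(2)}.$$
*It satisfies $\mathbb E\mathbf U=\boldsymbol\mu$ under every symmetric noise for which it is integrable. If Assumption 2 holds and $q=(M-1)p\ge1$, then $\mathbf U$ is integrable and*
$$(\mathbb E\|\mathbf U\|^q)^{1/q}\le14^{M-1}m_p.$$

Thus, up to a constant, an unbiased estimator built from $M$ chunks obeys the moment bound of the shortest of $M-1$ chunks. The proof works for any norm. The bound involves $\|\boldsymbol\mu\|$ as well as $\sigma$, which SGD can absorb (Theorem 4).

*Proof.* We construct maps $\mathbf f_n\in\mathcal K_n(14^{n-1})$ and $\mathbf r_{n+1}\in\mathcal K_{n+1}(2\cdot14^{n-1})$ such that
$$\boldsymbol\mu=\mathbb E\mathbf f_n+\mathbb E\mathbf r_{n+1}$$
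for every bounded symmetric noise. Start with $\mathbf f_1(\mathbf y)=\mathbf y$ and $\mathbf r_2=\mathbf 0$. Given the $n$-th pair, apply Lemma 2 to $\mathbf f_n$ and set
$$\mathbf f_{n+1}=\mathbf r_{n+1}+\mathbf f_n',\qquad\mathbf r_{n+2}=\mathbf f_n''.$$
The identity is preserved. The new constants are $(2+12)14^{n-1}=14^n$ and $24\cdot14^{n-1}\le2\cdot14^n$, as required.

Let $\mathbf U_0=\mathbf f_{M-1}(\mathbf g_1,\dots,\mathbf g_{M-1})+\mathbf r_M(\mathbf g_1,\dots,\mathbf g_M)$. Then
$$\|\mathbf U_0\|\le14^{M-1}\min_{j<M}\|\mathbf g_j\|.$$
Let $\mathbf U$ be the average of $\mathbf U_0$ over all orderings of the chunks. A minimum over any $M-1$ chunks is at most $\|\mathbf g\|_{(2)}$, which gives the first bound.

Next, $\min_{j<M}\|\mathbf g_j\|^{q}\le\prod_{j<M}\|\mathbf g_j\|^p$, and the product has expectation $m_p^q$. This proves the moment bound for $\mathbf U_0$, and Minkowski's inequality transfers it to $\mathbf U$.

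Finally, consider an arbitrary symmetric noise. Conditionally on $A_r=\{\max_j\|\boldsymbol\nu_j\|\le r\}$, the noises are i.i.d., symmetric and bounded. Hence $\mathbb E[(\mathbf U-\boldsymbol\mu)1_{A_r}]=\mathbf 0$. If $\mathbf U$ is integrable, dominated convergence as $r\to\infty$ gives $\mathbb E\mathbf U=\boldsymbol\mu$. $\square$

**Theorem 2.** *Fix $p>0$. There is a noise law satisfying Assumption 2, for some $\sigma$, such that the following hold at $\boldsymbol\mu=\mathbf 0$, for every unbiased $\mathbf G$ and every $q\ge1$.*

*(a) If $q>(M-1)p$, then $\mathbb E\|\mathbf G\|^q=\infty$.*

*(b) If $\mathbf G$ is equivariant, or always lies in the convex hull of its inputs, then $\mathbb E\|\mathbf G\|^q=\infty$ already for $q>\lceil M/2\rceil p$.*

*The constant in a moment bound is restricted as well.*

*(c) Let $\ell\le M-1$ be an integer with $q=\ell p\ge1$. Suppose that an unbiased $\mathbf G$ satisfies $(\mathbb E\|\mathbf G\|^q)^{1/q}\le Cm_p$, for all $\boldsymbol\mu$ and all bounded, absolutely continuous, symmetric noises. Then*
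$$C\ge\tfrac12\,b^{-(1-1/q)},\qquad\text{where } b=P\{\mathrm{Bin}(M,\tfrac12)\ge\ell\}.$$
*For $\ell=M-1$, this gives $C\ge2^{M-2}/(M+1)$.*

For $p<2$, Theorems 1 and 2 show that an unbiased gradient with finite variance needs exactly $\lceil2/p\rceil+1$ chunks. Medians and medoids need at least $2\lceil2/p\rceil-1$. The equivariant case of (b) is the classical breakdown argument, included for comparison. By Hoeffding's inequality, the bound in (c) is exponential in $M$ whenever $\ell/M$ stays above a constant larger than $1/2$.

*Proof.* Let $u_n=2^n$ and $w_n=u_n^{-p}/(8n^2)$ for $n\ge1$, so that $\sum_nw_n<1/4$. The law
$$\Big(1-2\sum_nw_n\Big)Q_0+\sum_nw_n(Q_{u_n}+Q_{-u_n})$$
is symmetric and absolutely continuous, and it has a finite $p$-th moment. Suppose that, for some $\ell$ and some $c>0$,
$$\max_{k\le\ell}\ \max_\pm|t_k(\pm u)|\ge cu\quad\text{for all large }u.\tag{4}$$
Then (2) gives $\mathbb E\|\mathbf G\|^q\ge2^{-M}w_n^\ell(cu_n)^q$ for large $n$. This tends to infinity when $q>\ell p$. For (a) and (b), it therefore suffices to verify (4).

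(a) Lemma 3 gives $\sum_{k=1}^{M-1}\binom Mkt_k(u)=(2^{M-1}-1)u$. The coefficients sum to $2^M-2$. Hence $t_k(u)\ge u/2$ for some $k\le M-1$.

(b) Let $\ell=\lceil M/2\rceil$. Equivariance gives $t_\ell(u)-t_{M-\ell}(-u)=u$, which implies (4). In the convex hull case, $t_k(u)\le u+1$ for all $k$. The indices $k>\ell$ have total weight $\beta<1/2$ in (1). The indices $k\le\ell$ therefore contribute at least $u/2-\beta(u+1)$, which again implies (4).

(c) For $u\ge1$, take $w=u^{-p}/4$ and the law $(1-2w)Q_0+w(Q_u+Q_{-u})$. Its $m_p$ is bounded uniformly in $u$. Hence (2) gives $t_k(u)=\mathcal O(u^{k/\ell})=o(u)$ for every $k<\ell$.

Now sample from $\frac12(Q_0+Q_u)$, and let $A$ be the event that at least $\ell$ chunks come from $Q_u$. By (1) and Hölder's inequality,
$$\frac u2-o(u)=\mathbb E\big[\langle\mathbf e_1,\mathbf G\rangle1_A\big]\le C(u+1)\,b^{1-1/q}.$$
Letting $u\to\infty$ proves the bound. For $\ell=M-1$, we have $b=(M+1)2^{-M}$, and $b^{1/q}\ge2^{-1/p}$ because $b\ge2^{1-M}$. In this case we use the sharper estimate $m_p=(2^{-1/p}+o(1))u$ in the last display. It gives $C\ge2^{1/p}b^{1/q}/(2b)\ge1/(2b)$, which exceeds $2^{M-2}/(M+1)$. $\square$

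**Remark 1.** Knowing $\sigma$ does not help. Let $Q$ and $Q'$ be bounded, absolutely continuous laws symmetric about $\boldsymbol\mu$, with $Q'$ very concentrated. For small $s$, the mixture $(1-s)Q'+sQ$ meets any prescribed moment bound. Under this mixture, $\mathbb E\mathbf G$ is a polynomial in $s$, so unbiasedness for small $s$ forces unbiasedness under $Q$. The law in Theorem 2 also meets the prescribed bound once the balls and the weights $w_n$ are shrunk.

### 4.2 The expectation of the shortest gradients

Let $V_{(1)}\le\dots\le V_{(M)}$ be the order statistics of $M$ independent squared standard normal variables, and set
$$c_{M,k}=\frac1k\sum_{j=1}^k\mathbb EV_{(j)}.$$

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $1\le k\le M/2$. Then $\mathbb E\mathbf S_k=\mathbf H\boldsymbol\mu$ for a symmetric matrix $\mathbf H$, depending on $\boldsymbol\mu$ and the noise law, with*
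$$c_{M,k}\,\mathbf I\preceq\mathbf H\preceq\mathbf I,\qquad c_{M,k}\ge\frac{\pi k^2}{6M^2}.$$
*The constant $c_{M,k}$ cannot be increased. Moreover, $\mathbf S_k$ has a finite moment of order $(M-k+1)p$, and*
$$\mathbb E\|\mathbf S_k\|^2\le\|\boldsymbol\mu\|^2+\frac{4(\|\boldsymbol\mu\|+\sigma)^2}{k}.\tag{5}$$

The bias therefore acts as a preconditioner, and it creates no spurious stationary points. For the shorter of two gradients, $c_{2,1}=1-\frac12\mathbb E|Z_1^2-Z_2^2|=1-2/\pi$. For the shorter half, $c_{M,M/2}>1/8$ for every even $M$. Computing $\mathbf S_k$ takes $M$ norms, whereas the medoid takes $\binom M2$ distances.

*Proof.* Ties have probability zero. By exchangeability, $\mathbb E\mathbf S_k=\mathbb E[\varphi(\|\mathbf g\|^2)\mathbf g]$, where
$$\varphi(s)=\frac Mk\,P\big\{\text{fewer than $k$ of }\|\mathbf g_2\|^2,\dots,\|\mathbf g_M\|^2\text{ are below }s\big\}.$$
This function is nonincreasing, and $\mathbb E\varphi(Y)=1$. Lemma 4 gives $\mathbf H=\mathbf H_\varphi\preceq\mathbf I$.

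*Lower bound.* Fix a unit vector $\mathbf v$. Given the variables of Lemma 4, draw an index $I$ that equals $i$ with probability $\langle\mathbf u_i,\mathbf v\rangle^2$, and put $V=Z_I^2$. The index is independent of $(Z_1,\dots,Z_d)$, so $V$ is a squared standard normal variable. By (3),
$$\mathbf v^\top\mathbf H\mathbf v=\mathbb E[V\varphi(Y)].\tag{6}$$
Take $M$ independent copies $(V_j,Y_j)$ of $(V,Y)$. Let $J$ index the $k$ smallest $Y_j$. Since $Y$ has the law of $\|\mathbf g\|^2$, the definition of $\varphi$ gives
$$\mathbb E[V\varphi(Y)]=\frac1k\,\mathbb E\sum_{j\in J}V_j\ \ge\ \frac1k\,\mathbb E\sum_{j\le k}V_{(j)}=c_{M,k}.$$

*Sharpness.* Take $d=1$ and standard normal noise, and let $\boldsymbol\mu\to0$. Then $P\{W=0\}\to1$. With probability tending to one, $Y_j=V_j$ for all $j$, so $\mathbf H\to c_{M,k}$.

*Size of the constant.* The density of $|Z_1|$ is at most $\sqrt{2/\pi}$. Applying its distribution function gives $V_{(j)}\ge\frac\pi2\xi_{(j)}^2$, where the $\xi_{(j)}$ are uniform order statistics. Since $\mathbb E\xi_{(j)}^2=\frac{j(j+1)}{(M+1)(M+2)}$, we get
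$$c_{M,k}\ge\frac\pi6\cdot\frac{(k+1)(k+2)}{(M+1)(M+2)}\ge\frac{\pi k^2}{6M^2}.$$

*Moments.* We have $\|\mathbf S_k\|\le\|\mathbf g\|_{(k)}$. Also, $\|\mathbf g\|_{(k)}^{(M-k+1)p}$ is at most the sum of $\prod_{j\in B}\|\mathbf g_j\|^p$ over all index sets $B$ of size $M-k+1$. This sum is integrable.

To prove (5), condition on $\|\mathbf g\|_{(k+1)}=r$. The $k$ shortest gradients, listed by index, are then i.i.d. with the law of $\mathbf g$ given $\|\mathbf g\|<r$. Apply Lemma 4 to the indicator of $[0,r^2)$. It shows that the mean of this conditional law has norm at most $\|\boldsymbol\mu\|$. Hence
$$\mathbb E\|\mathbf S_k\|^2\le\|\boldsymbol\mu\|^2+\frac1k\,\mathbb E\|\mathbf g\|_{(k)}^2.$$
Finally,
$$\binom{M-k+1}2\|\mathbf g\|_{(k)}^2\le\sum_{i<j}\|\mathbf g_i\|\,\|\mathbf g_j\|.$$
The right side has expectation at most $\binom M2(\|\boldsymbol\mu\|+\sigma)^2$. For $k\le M/2$ we have $\binom M2\le4\binom{M-k+1}2$, and (5) follows. $\square$

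**Remark 2.** The exponent $Mp$ of $\mathbf S_1$ is optimal. Suppose that $\langle\boldsymbol\mu,\mathbb E\mathbf G\rangle\ge c\|\boldsymbol\mu\|^2$ under all Gaussian noises, with $c>0$, and let $q>Mp$. The likelihood ratio of $M$ samples from $\mathcal N(u\mathbf e_1,u^2\mathbf I)$ against $\mathcal N(\mathbf 0,u^2\mathbf I)$ has finite moments that do not depend on $u$. Hölder's inequality therefore gives $\mathbb E\|\mathbf G\|^q\ge c'u^q$ under the centered law. Now mix the laws $\mathcal N(\mathbf 0,u_n^2\mathbf I)$ with weights proportional to $w_n$. This gives $\mathbb E\|\mathbf G\|^q\ge c'w_n^Mu_n^q\to\infty$.

**Remark 3.** The argument also covers the practice of skipping every gradient longer than a threshold. Suppose a gradient is kept with probability $a$. Then (6), with an indicator for $\varphi$, gives $\mathbf v^\top\mathbf H_\varphi\mathbf v\ge\int_0^a\frac\pi2s^2\,ds=\pi a^3/6$.

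### 4.3 Convergence to stationarity in expectation

**Theorem 4.** *Let Assumptions 1 and 2 hold, and consider either of the following cases.*

- *Algorithm 1 uses $\mathbf U$, and $(M-1)p\ge2$. Put $c=1$, $A=2^{1+2/p}\,14^{2M-2}$ and $B=A\sigma^2$.*
- *Algorithm 1 uses $\mathbf S_k$ with $k\le M/2$, and Assumption 3 holds. Put $c=c_{M,k}$, $A=9$ and $B=8\sigma^2/k$.*

*If $\alpha\le c/(LA)$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x^t)\|^2\le\frac{2\Delta}{c\alpha T}+\frac{L\alpha B}{c}.$$

For the shorter half, the best admissible step size gives
$$\mathcal O\Big(\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{MT}}\Big),$$
with an absolute constant, even for $p=1$. With one sample per chunk, the noise term falls as the inverse square root of the batch size. The corresponding exponent in [1] is $(p-1)/p$. Averaging medians of small groups, as in [5], is another route to such a speedup. Here it comes from a biased rule that only ranks norms.

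*Proof.* By Theorems 1 and 3, conditionally on $\mathbf x^t$,
$$\langle\boldsymbol\mu,\mathbb E\mathbf G^t\rangle\ge c\|\boldsymbol\mu\|^2,\qquad\mathbb E\|\mathbf G^t\|^2\le A\|\boldsymbol\mu\|^2+B.$$
Smoothness and the condition $L\alpha A\le c$ then give
$$\mathbb E[F(\mathbf x^{t+1})\mid\mathbf x^t]\le F(\mathbf x^t)-\frac{c\alpha}2\|\nabla F(\mathbf x^t)\|^2+\frac{L\alpha^2B}2.$$
Taking expectations and summing over $t$ proves the claim. $\square$

## 5 Analytical examples

**Example 1 (four chunks).** The first gain over the median occurs at $M=4$. For $d=1$ it can be obtained in closed form. Let $\mathrm{med}_j$ and $s_j$ be the median and the sum of the three gradients other than $g_j$. Let $\mathrm{clip}_r$ be the projection onto $[-r,r]$, and set
$$G=\frac14\sum_{j=1}^4\Big[\mathrm{med}_j-\mathrm{clip}_{|g_j|}(s_j-3\,\mathrm{med}_j)\Big].$$
The variable $s_j-3\,\mathrm{med}_j$ is symmetric about zero and independent of $g_j$, so $G$ is unbiased. At the input $(0,0,u,v)$,
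$$4G=2\,\mathrm{med}(0,u,v)-(\mathrm{sign}\,u+\mathrm{sign}\,v)\min\{|u|,|v|\}=0.$$
Each bracket is $1$-Lipschitz in $g_j$ and $3$-Lipschitz in each of the other arguments. Thus $G$ is $\frac52$-Lipschitz in each argument, and $|G|\le5|g|_{(2)}$.

Under Cauchy noise, $P\{|G|>r\}=\mathcal O(r^{-3})$, so $G$ has finite variance. The median and the medoid of four Cauchy samples do not. Note that $G(0,1,1,1)=7/4$, outside the convex hull of the inputs, as Theorem 2(b) leads one to expect.

**Example 2 (the noise used in [1]).** The synthetic experiments in [1] use a density proportional to $(1+\|\boldsymbol\nu\|)^{-a}$. The function $s\mapsto(1+\sqrt s)^{-a}$ is completely monotone. By Bernstein's theorem, Assumption 3 holds with $\boldsymbol\Sigma$ a random multiple of $\mathbf I$.

For such noise, (3) gives $\mathbf H=h\mathbf I$, where $h=\mathbb E[\varphi(Y)\sum_iZ_i^2]/d$. The selection argument in Theorem 3 shows that $hd$ is at least the expected minimum of $M$ independent $\chi^2_d$ variables. Since $\mathbb Ee^{s(d-\chi^2_d)}\le e^{ds^2}$ for $s\ge0$, the usual maximal inequality yields
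$$\|\mathbb E\mathbf S_k-\nabla F\|\le2\sqrt{\frac{\log M}{d}}\ \|\nabla F\|.$$
With $d=400$ and $M=5$, as in Example 3 of [1], the expected shortest gradient is the true gradient times a scalar between $0.87$ and $1$.

**Example 3 (symmetry alone is not enough for $\mathbf S_1$).** Let $d=1$, $M=2$ and $\mu=1/4$, with noise uniform on $\{7/8\le|\nu|\le9/8\}$. Each gradient lies in $[-7/8,-5/8]$ or in $[9/8,11/8]$, with equal probability. The shorter one lies in the first interval with probability $3/4$. Hence
$$\mathbb ES_1\le-\tfrac34\cdot\tfrac58+\tfrac14\cdot\tfrac{11}8=-\tfrac18,$$
and the expected step goes uphill. The objection in [1] is therefore justified for general symmetric noise, and Theorem 3 needs a further assumption.

## 6 Conclusion

Under symmetric noise, unbiasedness costs exactly one of the $M$ chunks: the best possible moment exponent is $(M-1)p$. The loss of half the moments by medians and medoids comes from equivariance, or from staying in the convex hull. Passing that limit by a fixed proportion requires exponentially large constants. Our construction also takes time exponential in $M$, so it is of practical use only for small $M$. The optimal base of the constant lies between $2$ and $14$, and we leave its value open.

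Under Gaussian mixture noise, the shortest gradient can be used directly. It has the optimal exponent $Mp$, and its bias is a preconditioner with condition number $\mathcal O(M^2)$. For the shorter half of the gradients, the condition number is below $8$.
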